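# On the Covariance Inflation Needed by Sigma-Point Kalman–Bucy Filters in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much isotropic covariance inflation a sigma-point Kalman–Bucy filter needs in order to be stable on every fully observed $d$-dimensional model with a 1-Lipschitz drift. The integration rules considered have non-negative weights and are exact to degree two. For the unscented and cubature filters, the inflation needed for mean square stability is of exact order $d^{2/3}$, whereas a constant suffices for the extended and Gaussian assumed density filters. The lower bound comes from an explicit model on which the mean square error grows exponentially. For general rules we take stability to mean that all moments of the error stay bounded. For a rule with at most $\exp(d^{2/5})$ points the threshold is then of order $\kappa^{4/3}$, where $\kappa$ is the factor by which the rule can overestimate the slope of a Lipschitz function. We find the least order of $\kappa$ for every number of points and show that the smallest rules with a dimension-free threshold have $d^{\Theta(d)}$ points.

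## 1. Introduction

The extended Kalman filter (EKF), the Gaussian assumed density filter (ADF), and sigma-point filters such as the unscented Kalman filter (UKF) differ in how they linearize the drift. The first uses a Jacobian, the second a Gaussian average of Jacobians, and the third a regression on finitely many function values. Karvonen, Bonnabel, Moulines, and Särkkä [7] gave one stability theorem for all three types. For a fully observed model, it applies once the filter covariance is bounded and its smallest eigenvalue is large enough. They enforce this for the EKF by inflating the noise covariance in the Riccati equation, by an amount proportional to the dimension $d$. They also note that their error bounds depend strongly on $d$, and leave open what this says about the filters themselves.

This article shows that for sigma-point filters the dependence of the required inflation on $d$ is real, and finds its order. In units where the Lipschitz constant of the drift and the measurement noise intensity are one, let the filter use the noise covariance $qI$. Then:

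- (i) the EKF and the ADF are stable on every fully observed model if $q>3$;
- (ii) every sigma-point filter with non-negative weights and second-degree exactness is stable on every such model if $q\ge 25\,d^{2/3}$;
- (iii) for large $d$ there is one such model on which the UKF, with non-negative weights and the symmetric square root, has exponentially growing mean square error for every $q\in[1,d^{2/3}/25]$.

### 1.1. Previous Work and Technical Aspects

Del Moral, Kurtzmann, and Tugaut [5] proved time-uniform error bounds for the EKF on contractive, fully observed models, and [7] extends their work. For ensemble filters, sufficient inflation conditions appear in [9, 13] and a rigorous example of divergence in [10]. The analysis closest to our upper bound is that of de Wiljes, Reich, and Stannat [4]. They track the eigenvalues of the covariance of a fully observed ensemble Kalman–Bucy filter, with estimates that lose a factor $\sqrt{dM}$ for ensemble size $M$. We use the same eigenvalue method with different estimates.

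It is well known that the points of the UKF spread out as $d$ grows and then pick up non-local features of the model [3, 6]. We know of no earlier result that turns this into a dimension-dependent lower bound on the inflation needed for stability. Two difficulties arise.

**Feedback and noise.** One bad linearization does not cause divergence. The sigma points move with the noisy estimate and contract with the covariance. Moreover, any cross-covariance passes a large error on to the other coordinates and displaces the points. Our examples keep the relevant cross-covariances exactly zero on a whole tube of estimates.

**Arbitrary point sets.** A lower bound for all rules needs a Lipschitz function that a given rule mistakes for a steep linear function. This is related to embedding Euclidean point sets into the line. The worst average distortion for $n$ points has order $\sqrt{\log n/\log\log n}$. The lower bound is due to Matoušek and Rabinovich [12] and the upper bound to Spalding-Jamieson [15], so the appearance of this quantity below is not a new phenomenon. We need a different statement, which concerns correlation with a linear function and has $n/d$ in place of $n$, and we prove it directly. The proof selects a scale of small local volume growth, an idea from metric embedding theory [2, 11].

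### 1.2. Contributions

All results concern continuous time, fully observed Lipschitz models, isotropic tuning, and rules with non-negative weights that are exact to degree two.

1. Theorem 3.1, together with Theorem 3.2(a), shows that the mean square threshold of the unscented and cubature filters has order $d^{2/3}$. The filter may diverge even when it uses the true noise covariance and initial law.
2. Theorem 3.2 bounds the threshold for boundedness of all moments, from both sides, by a geometric constant $\kappa$ of the rule. The bounds match up to universal factors for rules with at most $\exp(d^{2/5})$ points.
3. Theorem 3.3 gives the least order of $\kappa$ for each number of points. It follows that this threshold cannot stay bounded as $d\to\infty$ with only exponentially many points.

## 2. Non-Linear Systems and Sigma-Point Filters

This section defines the models, the filters, and the thresholds. Throughout, $d\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

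### 2.1. System Description

A *model* is a system in $\mathbb R^d$ of the form
$$
dX_t=f(X_t)\,dt+Q^{1/2}dW_t,\qquad dY_t=X_t\,dt+dV_t,\qquad X_0\sim\mathcal N(\mu_0,\Sigma_0).
$$
Here $f$ is smooth and 1-Lipschitz, $Q$ and $\Sigma_0$ are positive-definite, and the standard Brownian motions $W,V$ are independent of each other and of $X_0$.

The fully observed models of [7] have $H^{\mathsf T}R^{-1}H=sI$ and some Lipschitz constant $L$. Multiplying time by $L$ and the state by $\sqrt{s/L}$ brings them to the form above. In the original units, the number $q$ below should be read as $sq/L^2$.

### 2.2. The Filters

Given $q\ge1$, a deterministic $\widehat X_0$, and a deterministic positive-definite $P_0$, the filter is
$$
\begin{aligned}
d\widehat X_t&=\mathcal L_{\widehat X_t,P_t}(f)\,dt+P_t\,(dY_t-\widehat X_t\,dt),\\
\partial_tP_t&=\mathcal R_{\widehat X_t,P_t}(f)+\mathcal R_{\widehat X_t,P_t}(f)^{\mathsf T}+qI-P_t^2 .
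\end{aligned}\tag{2.1}
$$
Its error is $E_t=X_t-\widehat X_t$. The EKF has $\mathcal L_{x,P}(f)=f(x)$ and $\mathcal R_{x,P}(f)=J_f(x)P$, where $J_f$ is the Jacobian. The ADF replaces $f(x)$ and $J_f(x)$ by their means under $\mathcal N(x,P)$.

A *rule* is a probability measure $\nu=\sum_{i=1}^nw_i\delta_{\xi_i}$ with mean zero and covariance $I$. Necessarily $n>d$. We write $\nu[h(\xi)]=\sum_iw_ih(\xi_i)$. A *square root* is a locally Lipschitz map $Z$ on positive-definite matrices with $Z(P)Z(P)^{\mathsf T}=P$, such as the symmetric root or the Cholesky factor. The corresponding *sigma-point filter* has
$$
\mathcal L_{x,P}(f)=\nu\big[f(x+Z\xi)\big],\qquad 
\mathcal R_{x,P}(f)=\nu\big[f(x+Z\xi)\,\xi^{\mathsf T}\big]Z^{\mathsf T},\qquad Z=Z(P).
$$
It exists for all time (Appendix A).

The *unscented rule* with spread $\rho\ge\sqrt d$ gives weight $1/(2\rho^2)$ to each point $\pm\rho e_i$ and the remaining weight to the origin [14]. The case $\rho=\sqrt d$ is the cubature rule [1].

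### 2.3. Critical Inflation

For a given filter, let $q_*$ be the infimum of the numbers $q_1\ge1$ with the following property: for every $q\ge q_1$, every model, and every initialization,
$$
\sup_{t\ge0}\mathbb E\|E_t\|^m<\infty\quad\text{for all }m\ge1 .
$$
Define $q_{\rm ms}\le q_*$ in the same way using only $m=2$.

The stability theorem of [7, Section 3] concludes with a mean square bound and a time-uniform exponential concentration inequality. The latter bounds all moments. A lower bound on either threshold therefore limits where that conclusion can hold, whatever the method of proof.

Our upper bounds verify that there are deterministic $C,T,\gamma>0$ such that
$$
\operatorname{tr}P_t\le C\ \ (t\ge0),\qquad \lambda_{\min}(P_t)\ge1+\gamma\ \ (t\ge T).\tag{2.2}
$$
This implies the hypotheses of the theorem in [7]. It also bounds the moments directly. All the filters above satisfy $\|f(x)-\mathcal L_{x,P}(f)\|^2\le\operatorname{tr}P$. By Itô's formula, for even $m$ the drift of $\|E_t\|^m$ is at most
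$$
m\big(1-\lambda_{\min}(P_t)\big)\|E_t\|^m+C_m\big(1+\|E_t\|^{m-1}\big),
$$
and the inequalities of Young and Grönwall apply.

The following elementary bound serves as a benchmark. In our units, the estimate for the EKF in [7, Section 5.2] requires $q>3d$.

**Proposition 2.1.** *The EKF and the ADF satisfy (2.2) on every model if $q>3$. Hence they have $q_*\le3$.*

### 2.4. The Amplification Constant

The vector $\nu[\phi(\xi)\xi]$ is the slope of the least squares affine fit to $\phi$ on the sigma points. Define
$$
\kappa=\kappa(\nu)=\max\big\{\|\nu[\phi(\xi)\,\xi]\| : \phi\colon\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz}\big\}.
$$
The maximum exists because only the finitely many differences $\phi(\xi_i)-\phi(\xi_1)$ matter, and they range over a compact set. The constant function and the coordinates are orthonormal in $L^2(\nu)$, so Bessel's inequality gives
$$
\|\nu[h(\xi)\,\xi]\|^2\le\operatorname{Var}_\nu(h).\tag{2.3}
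$$
Thus $\kappa\le\sqrt d$, and linear functions show that $\kappa\ge1$. For the Gaussian measure itself the constant equals one, by Stein's identity.

## 3. Inflation Thresholds of Sigma-Point Filters

This section states the main results. The proofs are in Appendices A–C. Our examples diverge in the sense that, for some $c>0$ and $\varepsilon>0$,
$$
\mathbb P\big(\|E_t\|\ge c\,e^{t/4}\big)\ge c\,e^{-\varepsilon t}\qquad\text{for all }t\ge0.\tag{3.1}
$$
Every moment of order greater than $4\varepsilon$ then grows exponentially.

For a unit vector $v$, put $\Pi=I-vv^{\mathsf T}$. If $\psi$ is smooth and $\frac12$-Lipschitz, then
$$
f(x)=\tfrac12vv^{\mathsf T}x-\tfrac12\Pi x-\psi(\Pi x)\,v\tag{3.2}
$$
is smooth and 1-Lipschitz.

For the unscented rule we use a function that returns the dominant coordinate of its argument when there is a clear one:
$$
\chi_0(z)=\sum_{i=1}^d\operatorname{sgn}(z_i)\min\Big\{|z_i|,\ 2\big(|z_i|-\max_{j\ne i}|z_j|\big)_+\Big\}.
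$$
At most one term is non-zero. The function is continuous and piecewise linear, with gradients of norm at most $2\sqrt2<3$. Let $\chi$ be its convolution with a smooth even probability density supported in the ball of radius $1/2$.

**Theorem 3.1.** *Let $d\ge10^6$, $1\le q\le d^{2/3}/25$, and $0<q_0\le q$. Consider the drift (3.2) with $v=(1,\dots,1)/\sqrt d$ and $\psi=\chi/6$, and let $Q=q_0I$ and $X_0\sim\mathcal N(0,I)$. For any $\rho\ge\sqrt d$, the unscented filter with the symmetric root, $\widehat X_0=0$, and $P_0=I$ satisfies (3.1) with*
$$
\varepsilon=6d\exp(-d^{2/3}/320)<10^{-6}.
$$
*In particular, $\mathbb E\|E_t\|^2\ge c^3e^{(1/2-\varepsilon)t}$. For any other square root, the same holds for an orthogonally transformed copy of the drift and a suitable $P_0=\Sigma_0$, both depending on $q$.*

**Theorem 3.2.** *Consider a sigma-point filter with any rule and any square root.*

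*(a) Condition (2.2) holds for every model and initialization if*
$$
q\ge25\min\big\{\max(\kappa^{4/3},d^{2/5}),\ \kappa^{3/2}\big\}.
$$
*In particular, it holds if $q\ge25\,d^{2/3}$.*

*(b) If $1\le q\le\kappa^{4/3}/25$ and $0<q_0\le q$, there is a model with $Q=q_0I$ on which the filter started from $(\mu_0,\Sigma_0)$ satisfies (3.1) for some $c,\varepsilon>0$. Hence $q_*\ge\kappa^{4/3}/25$.*

For the unscented and cubature filters with $d\ge10^6$, the two theorems give
$$
\tfrac1{25}\,d^{2/3}\le q_{\rm ms}\le q_*\le25\,d^{2/3}.
$$

**Theorem 3.3.** *Let $n>d$ and define $k>1$ by $k^k=n/d$. Every rule with at most $n$ points satisfies*
$$
\kappa\ge\frac1{2080}\sqrt{d/k}.
$$
*Some rule with at most $n$ points satisfies $\kappa\le6\max(1,\sqrt{d/k})$. There is also a rule with $\lceil\sqrt{d+1}\,\rceil^d$ points and $\kappa\le3$.*

We comment on three features of these results.

**The exponent 2/3.** The term $\psi(\Pi x)v$ does not vary along $v$. On the sigma points, however, it looks like strong linear damping along $v$. If the filter variance is $\lambda$ along $v$ and $p\approx\sqrt q$ in the other directions, this false damping removes variance at a rate of order $\kappa\sqrt{p\lambda}$. Balancing this against $q$ gives $\lambda\approx q^{3/2}/\kappa^2$. The gain $\lambda$ must exceed the true growth rate, which requires $q\gtrsim\kappa^{4/3}$. On the divergence event, the filter reports its smallest variance in the very direction in which its error grows.

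**Correct specification.** Taking $q_0=1$ in Theorem 3.1 gives a single model that defeats every $q\in[1,d^{2/3}/25]$. Taking $q_0=q$ gives divergence of a filter that uses the true drift, noise covariances, and initial law. If $q>3$, the EKF and the ADF are stable on both models with the same tuning.

**Constants.** We have not optimized the constants, including the bound $10^6$. The constant $c$ in (3.1) may depend on everything except $t$.

## 4. Example Rules

This section applies the theorems to three families of rules. The square root is arbitrary.

### 4.1. Rules of Moderate Size

**Corollary 4.1.** *Let $d<n\le\exp(d^{2/5})$ and $k^k=n/d$. Every rule with at most $n$ points has $q_*\asymp\kappa^{4/3}$. The infimum of $q_*$ over these rules is $\asymp(d/k)^{2/3}$.*

*Proof.* We have $k\le\max(e,\log n)\le e\,d^{2/5}$. By Theorem 3.3, $\kappa^{4/3}$ is at least a universal multiple of $d^{2/5}$, so the two bounds of Theorem 3.2 match. The second claim then follows from Theorem 3.3. ∎

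Thus every rule with $O(d)$ points has $q_*$ of order $d^{2/3}$, however the points are placed. With $d^a$ points for a fixed $a>1$, the best order is $(d\log\log d/\log d)^{2/3}$.

### 4.2. Rules with a Dimension-Free Threshold

**Corollary 4.2.** *For each $A$ there is $c_A>0$ such that, for large $d$, every rule with $q_*\le A$ has at least $d^{c_Ad}$ points. Conversely, some rule with $\lceil\sqrt{d+1}\,\rceil^d$ points has $q_*\le130$.*

*Proof.* By Theorems 3.2(b) and 3.3, $q_*\le A$ forces $k\ge c\,d/A^{3/2}$ for a universal $c>0$, and $n\ge k^k$. For the converse, use $q_*\le25\kappa^{3/2}$ with $\kappa\le3$. ∎

### 4.3. Gauss–Hermite Rules

**Proposition 4.3.** *Take a one-dimensional Gauss–Hermite rule with at least two nodes and smallest node gap $\Delta$. Its $d$-fold product has $q_*\ge(\Delta^2d)^{1/3}/63$.*

*Proof.* Put $S(x)=\sum_ix_i$. Any two sigma points satisfy $|S(x)-S(x')|\le\|x-x'\|^2/\Delta$. Hence $\phi=\operatorname{sgn}(S)\sqrt{\Delta|S|/2}$ is 1-Lipschitz on the sigma points, and it has a 1-Lipschitz extension. Since $\nu[S^2]=d$ and $\nu[S^4]\le3d^2$, Hölder's inequality gives $\nu[|S|^{3/2}]\ge3^{-1/4}d^{3/4}$. Therefore $\kappa\ge\nu[\phi S]/\sqrt d\ge\frac12\Delta^{1/2}d^{1/4}$. Now apply Theorem 3.2(b). ∎

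## 5. Conclusions and Discussion

The filters covered by the stability theorem of [7] need very different amounts of inflation to satisfy it. On fully observed Lipschitz models, a constant is enough for the EKF and the ADF, while the unscented and cubature filters need order $d^{2/3}$ even for mean square stability. No rule with non-negative weights and $e^{O(d)}$ points attains time-uniform exponential concentration on all these models with dimension-free isotropic inflation.

The examples are worst cases that rely on an exact cancellation. They do not show that divergence is typical or almost sure. For general rules, our lower bound concerns high moments, and the order of $q_{\rm ms}$ remains open. It may be smaller when the points are so closely spaced that the noise in the estimate smooths over the gaps. For rules with more than $\exp(d^{2/5})$ points, our bounds may leave a gap between $\kappa^{4/3}$ and $\kappa^{3/2}$. We make no claim about negative weights or discrete time.

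## Appendix A. Proofs of Proposition 2.1 and Theorem 3.2(a)

The path $t\mapsto P_t$ is $C^1$ and symmetric. Its eigenvalues can therefore be listed as $C^1$ functions $\lambda_j$, and at each time there is an orthonormal eigenbasis $(u_j)$ with $\dot\lambda_j=u_j^{\mathsf T}\dot Pu_j$ [8, Sections II.5–II.6]. Below, "eventually" means after a deterministic time. Each such claim follows by comparison with a scalar differential equation.

*Proof of Proposition 2.1.* For both filters $\mathcal R=AP$ with $\|A\|\le1$, so $|\dot\lambda_j-q+\lambda_j^2|\le2\lambda_j$. The eigenvalues are therefore bounded, and they eventually exceed any number smaller than $\sqrt{1+q}-1$. This is greater than one when $q>3$. ∎

*Proof of Theorem 3.2(a).* Write $Z=Z(P_t)$, $x=\widehat X_t$, and
$$
b_j=\big\|\nu\big[\langle u_j,f(x+Z\xi)\rangle\,\xi\big]\big\|.
$$
Since $\|Z^{\mathsf T}u_j\|^2=\lambda_j$, equation (2.1) gives
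$$
|\dot\lambda_j-q+\lambda_j^2|\le2b_j\sqrt{\lambda_j}.\tag{A.1}
$$
By (2.3),
$$
\sum_jb_j^2\le\nu\big[\|f(x+Z\xi)-f(x)\|^2\big]\le\operatorname{tr}P_t.\tag{A.2}
$$

For $\theta>0$, put $T_\theta=\sum_j(\lambda_j-\theta)_+$. Truncating the singular values of $Z$ at $\sqrt\theta$ gives $Z=Z_1+Z_2$ with $\|Z_1\|\le\sqrt\theta$ and $\operatorname{tr}(Z_2Z_2^{\mathsf T})\le T_\theta$. The function $\xi\mapsto\langle u_j,f(x+Z_1\xi)\rangle$ is $\sqrt\theta$-Lipschitz, and it differs from $\langle u_j,f(x+Z\xi)\rangle$ by at most $\|Z_2\xi\|$. The definition of $\kappa$ and (2.3) yield
$$
b_j\le\kappa\sqrt\theta+\sqrt{T_\theta}.\tag{A.3}
$$

**Trace bound.** Summing (A.1) and using (A.2) and the Cauchy–Schwarz inequality,
$$
\partial_t\operatorname{tr}P_t\le2\operatorname{tr}P_t+dq-(\operatorname{tr}P_t)^2/d .
$$
So $\operatorname{tr}P_t\le C$ for a deterministic $C$. Then $\dot\lambda_j\ge q-\lambda_j^2-2\sqrt{C\lambda_j}$, which keeps the eigenvalues away from zero. The coefficients of (2.1) are locally Lipschitz and grow at most linearly in $x$. This proves global existence and pathwise uniqueness for every $q$.

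Now assume the hypothesis of (a), and put $p=\sqrt q\ge5$. Since $1+\sqrt{1+q}<2p$, eventually $\operatorname{tr}P_t\le2dp$. We claim that eventually
$$
b_j\le q/4\quad\text{for all }j.\tag{A.4}
$$

**The case $q\ge25\max(\kappa^{4/3},d^{2/5})$.** If $\lambda_j>2p$, then $q-\lambda_j^2\le-\frac32p\lambda_j$. Also $2b_j\sqrt{\lambda_j}\le2b_j^2/p+p\lambda_j/2$. Hence $\dot\lambda_j\le2b_j^2/p-p\lambda_j$ for these $j$. Summing over them and using (A.2), we eventually have $\dot T_{2p}\le4d-pT_{2p}$ almost everywhere. So eventually $T_{2p}\le5d/p$, and (A.3) gives
$$
b_j^2\le4p\kappa^2+\frac{10d}p\le\Big(\frac4{125}+\frac{10}{3125}\Big)p^4<\frac{q^2}{16}.
$$

**The case $q\ge25\kappa^{3/2}$.** Let $\Lambda=\max_j\lambda_j$. Taking $\theta=\Lambda$ in (A.3) gives $b_j\le\kappa\sqrt\Lambda$, so $\dot\Lambda\le2\kappa\Lambda+q-\Lambda^2$ almost everywhere. Eventually $\Lambda\le2\kappa+p$. As $\kappa\ge1$,
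$$
b_j^2\le2\kappa^3+p\kappa^2\le\Big(\frac2{625}+\frac1{125}\Big)p^4<\frac{q^2}{16}.
$$

Once (A.4) holds, (A.1) gives $\dot\lambda_j\ge q-4-q/\sqrt2>3$ whenever $\lambda_j\le2$. Thus eventually $\lambda_{\min}(P_t)\ge2$, which proves (2.2). The last assertion of (a) follows from $\kappa\le\sqrt d$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2(b)

Both proofs use the same two lemmas. Put $D(p,\lambda)=p\Pi+\lambda vv^{\mathsf T}$. For $K>0$ and $q\ge1$, consider
$$
\dot p=q-p-p^2,\qquad \dot\lambda=q+\lambda-\lambda^2-2K\sqrt{p\lambda},\tag{B.1}
$$
with $p_0\in[\frac12,\sqrt q]$ and $\lambda_0>0$. The solution $p_t$ stays in $[\frac12,\sqrt q]$ and tends to
$$
\bar p=\tfrac12\big(\sqrt{1+4q}-1\big)\in[0.6\sqrt q,\sqrt q].
$$
The solution $\lambda_t$ stays positive and bounded.

**Lemma B.1.** *Let $f$ be as in (3.2). Let $Q=q_0I$ with $0<q_0\le q$, $\mu_0=\widehat X_0=0$, and $\Sigma_0=P_0=D(p_0,\lambda_0)$. Suppose that, for some $\delta>0$:*

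- *(H1) $Z(D(p_t,\lambda_t))=D(\sqrt{p_t},\sqrt{\lambda_t})$ for all $t$;*
- *(H2) $\nu[\psi(z+\sqrt{p_t}\,\Pi\xi)\,\xi]=K\sqrt{p_t}\,v$ for all $t$ and all $z\in v^\perp$ with $\|z\|_\infty\le2\delta\sqrt{p_t}$;*
- *(H3) $\lambda_t\le1/4$ for all large $t$.*

*Then:*

- *(i) if $p_0=\bar p$, (3.1) holds for some $c,\varepsilon>0$;*
- *(ii) if $\Theta=\exp\big(\delta^2/(16\sqrt q)\big)\ge256d$, (3.1) holds with $\varepsilon=6d/\Theta$.*

*Proof.* **The covariance.** Define processes in $v^\perp$, both started at $\Pi X_0$, by
$$
\begin{aligned}
dX^\perp_t&=-\tfrac12X_t^\perp dt+\sqrt{q_0}\,\Pi\,dW_t,\\
dE^\perp_t&=-(\tfrac12+p_t)E_t^\perp dt+\Pi\,(\sqrt{q_0}\,dW_t-p_t\,dV_t).
\end{aligned}\tag{B.2}
$$
Let $\tau$ be the first time at which $\max(\|X_t^\perp\|_\infty,\|E_t^\perp\|_\infty)\ge\delta\sqrt{p_t}$.

Solve the first equation of (2.1) with $P_t$ replaced by $D_t=D(p_t,\lambda_t)$. The solution has $\Pi\widehat X_t=X_t^\perp-E_t^\perp$. For $t<\tau$, hypotheses (H1) and (H2) give
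$$
\mathcal R_{\widehat X_t,D_t}(f)=-\tfrac12p_t\Pi+\big(\tfrac12\lambda_t-K\sqrt{p_t\lambda_t}\big)vv^{\mathsf T}.
$$
By (B.1), $D_t$ then solves the second equation of (2.1). By pathwise uniqueness, this pair is the filter up to time $\tau$.

**The error along $v$.** For $t<\tau$, the process $\eta_t=\langle v,E_t\rangle$ satisfies
$$
d\eta_t=\big[(\tfrac12-\lambda_t)\eta_t+\beta_t\big]dt+\langle v,\sqrt{q_0}\,dW_t-\lambda_t\,dV_t\rangle,
$$
where $\beta_t=\nu[\psi(\Pi\widehat X_t+\sqrt{p_t}\,\Pi\xi)]-\psi(X_t^\perp)$. We have $|\beta_t|\le\frac12(\delta+1)\sqrt{dp_t}\le\bar\beta$ for a constant $\bar\beta$.

By (H3), $\Gamma_t=\int_0^t(\frac12-\lambda_s)\,ds\ge t/4-C$ for a constant $C$. The martingale
$$
M_t=\int_0^te^{-\Gamma_s}\langle v,\sqrt{q_0}\,dW_s-\lambda_s\,dV_s\rangle
$$
is bounded in $L^2$ and independent of the non-degenerate Gaussian variable $\eta_0$. Hence the event
$$
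A=\Big\{\eta_0+\inf_{t\ge0}M_t\ge1+\bar\beta\int_0^\infty e^{-\Gamma_s}ds\Big\}
$$
has positive probability. It depends only on the $v$-components of $X_0,W,V$, so it is independent of $\tau$. On $A\cap\{\tau>t\}$, variation of constants gives $\eta_t\ge e^{\Gamma_t}$. It remains to prove that $\mathbb P(\tau>t)\ge ce^{-\varepsilon t}$.

**Case (i).** Here (B.2) is a time-homogeneous non-degenerate linear diffusion on $v^\perp\times v^\perp$. Consider the event that it stays in the open Euclidean ball of radius $\delta/2$ for unit time and ends in the open ball of radius $\delta/4$. The probability of this event is positive by the support theorem, and it is lower semicontinuous in the starting point. It is therefore bounded below over the closed ball of radius $\delta/4$. The process starts in that ball with positive probability, so the Markov property gives the claim.

**Case (ii).** Each of the $2d$ coordinates $z$ of $(X^\perp,E^\perp)$ has drift $-a_tz$ with $a_t\ge\frac12$ and quadratic variation rate at most $2q$. With $\zeta=z^2/(8q)$, the Itô drift of $e^\zeta$ is at most
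$$
\big(\tfrac14-\tfrac\zeta2\big)e^\zeta\le\tfrac12-\tfrac14e^\zeta,
$$
because $(1-\zeta)e^\zeta\le1$. The sum $F_t$ of these $2d$ exponentials therefore has drift at most $d-F_t/4$.

Choose $t_0$ such that $p_t\ge\sqrt q/2$ for $t\ge t_0$. After $t_0$, the time $\tau$ cannot occur while $F_t<\Theta$. A centered continuous Gaussian process stays in any given ball about zero during $[0,t_0]$ with positive probability. Hence $\mathbb P(\tau>t_0,\ F_{t_0}\le32d)>0$.

Put $S=\Theta/(8d)\ge32$, and condition on the past at a fixed time $t\ge t_0$ with $F_t\le32d$. The drift bound and optional stopping give
$$
\mathbb E F_{t+S}\le32d\,e^{-S/4}+4d\le8d,\qquad
\mathbb P\Big(\sup_{[t,t+S]}F\ge\Theta\Big)\le\frac{32d+dS}\Theta\le\frac14 .
$$
By Markov's inequality, with conditional probability at least $1/2$ the process $F$ stays below $\Theta$ on $[t,t+S]$ and ends at most at $32d$. Iterating gives the claim, since $(\log2)/S\le6d/\Theta$. ∎

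The next lemma removes the dependence on the square root.

**Lemma B.2.** *For any square root $Z$ and any $D=D(p,\lambda)$ with $p,\lambda>0$, there is an orthogonal matrix $O$ such that $Z(ODO^{\mathsf T})=OD^{1/2}$.*

*Proof.* For a unit vector $u$, put $P_u=p(I-uu^{\mathsf T})+\lambda uu^{\mathsf T}$. The matrix $O_u=P_u^{-1/2}Z(P_u)$ is orthogonal, and it is continuous and even in $u$. So $u\mapsto O_u^{\mathsf T}u$ is an odd continuous map of the sphere to itself.

If this map omitted $v$, it would also omit $-v$. Composing it with $\Pi$ would then give an odd map into $v^\perp\setminus\{0\}$, contrary to the Borsuk–Ulam theorem. Take $u$ with $O_u^{\mathsf T}u=v$ and put $O=O_u$. Then $P_u=ODO^{\mathsf T}$ and $Z(P_u)=P_u^{1/2}O=OD^{1/2}$. ∎

In the coordinates $O^{\mathsf T}x$, the filter for the drift $Of(O^{\mathsf T}\cdot)$ becomes the filter for $f$ with the same rule and the square root $P\mapsto O^{\mathsf T}Z(OPO^{\mathsf T})$. This root is symmetric at $D$, and the isotropic noises keep their laws. Consequently, *for a constant solution of (B.1), hypothesis (H1) can always be arranged by an orthogonal transformation of the model.*

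*Proof of Theorem 3.1.* We have $\chi_0(z)=z_i$ when $|z_i|\ge2\max_{j\ne i}|z_j|$. Since the mollifier is even,
$$
\chi(z)=z_i\quad\text{when}\quad|z_i|\ge2\max_{j\ne i}|z_j|+\tfrac32.\tag{B.3}
$$

Take $\delta=\sqrt d/10$ and write $a=\rho\sqrt{p_t}\ge\sqrt{d/2}$. Let $\|z\|_\infty\le2\delta\sqrt{p_t}\le a/5$. The $i$th coordinate of $z\pm a\Pi e_i$ is $z_i\pm a(1-1/d)$, and the other coordinates have modulus at most $a(1/5+1/d)$. Since $a(2/5-3/d)\ge3/2$, identity (B.3) applies at these points. The terms $z_i$ cancel in pairs, which leaves
$$
\nu[\psi(z+\sqrt{p_t}\,\Pi\xi)\,\xi]
=\sum_{i=1}^d\frac{\rho e_i}{2\rho^2}\cdot\frac{2a(1-1/d)}6
=K\sqrt{p_t}\,v,\qquad K=\frac{d-1}{6\sqrt d}.
$$
This is (H2).

From $\sqrt d\ge(25q)^{3/4}$ we get $K\ge1.84\,q^{3/4}$. Whenever $p\ge\sqrt q/2$ and $\lambda\ge1/4$,
$$
q+\lambda-\lambda^2-2K\sqrt{p\lambda}\le q+\tfrac14-1.3\,q\le-q/20.\tag{B.4}
$$
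This gives (H3) for $p_0=\lambda_0=1$. Hypothesis (H1) holds for the symmetric root. Finally,
$$
\Theta=\exp\big(d/(1600\sqrt q)\big)\ge\exp(d^{2/3}/320)\ge256d
$$
for $d\ge10^6$. Lemma B.1(ii) proves the first claim.

For another square root, note that at $p=\bar p$ the left side of (B.4) is positive at $\lambda=0$ and negative at $\lambda=1/4$. So (B.1) has a constant solution $(\bar p,\bar\lambda)$ with $0<\bar\lambda<1/4$. Apply Lemma B.2 and then Lemma B.1(ii) to this solution. ∎

*Proof of Theorem 3.2(b).* Choose a 1-Lipschitz $\phi_0$ and a unit vector $v$ with $\nu[\phi_0(\xi)\xi]=\kappa v$.

We first remove the dependence of $\phi_0$ on the $v$-coordinate. Since $|\phi_0(\Pi\xi)-\phi_0(\xi)|\le|\langle v,\xi\rangle|$, inequality (2.3) gives $\nu[\phi_0(\Pi\xi)\xi]=\kappa v+r$ with $\|r\|\le1$. The function $\phi_1(z)=\phi_0(z)-\langle r,z\rangle$ on $v^\perp$ is 2-Lipschitz, and
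$$
\nu[\phi_1(\Pi\xi)\,\xi]=\kappa'v,\qquad\kappa'=\kappa+\langle r,v\rangle\ge\kappa-1 .
$$

Next we flatten $\phi_1$ near the projected sigma points. Let $z_1,\dots,z_m$ be the distinct points among the $\Pi\xi_i$, and let $6h$ be the least distance between two of them. The function
$$
\phi_2(z)=\min_j\big[\phi_1(z_j)+3(\|z-z_j\|-h)_+\big]
$$
is 3-Lipschitz. It equals $\phi_1(z_l)$ within distance $h$ of $z_l$, because $3(\|z_l-z_j\|-2h)\ge2\|z_l-z_j\|$ for $j\ne l$. Mollifying gives a smooth 3-Lipschitz $\phi$ that equals $\phi_1(z_l)$ within distance $h/2$ of each $z_l$.

Set
$$
K=\frac{q+3/16}{\sqrt{\bar p}},\qquad
\psi(z)=\frac{K\sqrt{\bar p}}{\kappa'}\,\phi\big(z/\sqrt{\bar p}\big).
$$
We have $K\le1.6\,q^{3/4}$ and $\kappa'\ge(25q)^{3/4}-1\ge10\,q^{3/4}$, so $\psi$ is $\frac12$-Lipschitz. The pair $(\bar p,1/4)$ is a constant solution of (B.1), which gives (H3). Hypothesis (H2) holds with $\delta=h/(4\sqrt d)$. Lemmas B.2 and B.1(i) now give (3.1).

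The bound on $q_*$ follows by taking $q=\kappa^{4/3}/25$. If this number is less than one, the bound holds by the definition of $q_*$. ∎

## Appendix C. Proof of Theorem 3.3

### C.1. The Lower Bound

Define a probability measure on the unit sphere by
$$
\sigma=\frac1d\sum_{\xi_i\ne0}w_i\|\xi_i\|^2\,\delta_{\xi_i/\|\xi_i\|}.
$$
It has at most $n$ atoms and satisfies $\int uu^{\mathsf T}d\sigma=I/d$. Let $B(u,r)$ denote a closed ball. Unit vectors at distance at most one have inner product at least $1/2$, so Chebyshev's inequality gives $\sigma(B(u,1))\le4/d$. The entropy of $\sigma$ is at most $\log n$, so $-\int\log\sigma(B(u,r))\,d\sigma(u)\le\log n$ for every $r$.

**Choice of a scale.** Let $J=\lceil\log(2k)/(2\log11)\rceil$. By telescoping,
$$
\sum_{j=1}^J\int\log\frac{\sigma(B(u,11^{1-j}))}{\sigma(B(u,11^{-j}))}\,d\sigma(u)\le\log\frac{4n}d\le2k\log(2k).
$$
One of the terms is at most $4k\log11<10k$. Its radius $r=11^{-j}$ satisfies $1/(16\sqrt k)\le r\le1/11$. Let $G$ be the set of atoms $u$ such that
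$$
\sigma(B(u,11r))\le e^{20k}\,\sigma(B(u,r)).
$$
By Markov's inequality, $\sigma(G)\ge1/2$.

Let $N$ be a maximal subset of $G$ whose points are more than $2r$ apart, and put $N_u=N\cap B(u,5r)$. The balls $B(y,r)$ with $y\in N_u$ are disjoint. They all lie in $B(y_0,11r)$, where $y_0$ is the center of the one with least mass. Hence $|N_u|\le e^{20k}$.

**A random test function.** Let $g\sim\mathcal N(0,I)$ and $\alpha=1/(130\sqrt k)$, and let $[t]_r$ denote $t$ clipped to $[-r,r]$. On the sphere, define
$$
\phi_g(u)=\max\Big\{0,\ \max_{y\in N}\big(4r+[\alpha\langle g,y\rangle]_r-\|u-y\|\big)\Big\}.
$$
This function is 1-Lipschitz in $u$ and takes values in $[0,1]$. Only points $y\in N_u$ can contribute to it. For fixed $u$, it is continuous and piecewise affine in $g$. Its gradient in $g$ is almost everywhere either $0$ or $\alpha y$ for some $y\in N_u$, and every such $y$ has $\langle y,u\rangle\ge1/2$. Gaussian integration by parts gives
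$$
\mathbb E\big[\phi_g(u)\langle g,u\rangle\big]=\mathbb E\big\langle\nabla_g\phi_g(u),u\big\rangle\ge0.\tag{C.1}
$$

Now let $u\in G$. Some $y\in N$ lies within $2r$ of $u$, so the inner maximum is at least $r>0$. Writing $y=u+(y-u)$ and using the standard bound for a maximum of Gaussian variables,
$$
\mathbb E\max_{y\in N_u}\alpha|\langle g,y\rangle|\le\alpha\Big(1+5r\sqrt{2\log(2e^{20k})}\Big)\le\frac r8+\frac r4 .
$$
With probability at least $1/2$, therefore, no clipping occurs on $N_u$. On that event the gradient has the form $\alpha y$ almost everywhere. So (C.1) is at least $\alpha/4$ for $u\in G$, and
$$
\mathbb E\int\phi_g(u)\langle g,u\rangle\,d\sigma(u)\ge\alpha/8 .
$$

**Return to the rule.** Put $\Phi_g(x)=\|x\|\phi_g(x/\|x\|)$ and $\Phi_g(0)=0$. If $\|x\|\ge\|x'\|>0$, then
$$
|\Phi_g(x)-\Phi_g(x')|\le\|x\|-\|x'\|+\|x'\|\,\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le2\|x-x'\|,
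$$
so $\Phi_g$ is 2-Lipschitz. Moreover, $\nu[\Phi_g(\xi)\xi]=d\int\phi_g(u)\,u\,d\sigma(u)$. Therefore
$$
\frac{d\alpha}8\le\mathbb E\big\langle g,\nu[\Phi_g(\xi)\xi]\big\rangle\le2\kappa\,\mathbb E\|g\|\le2\kappa\sqrt d,
$$
which gives $\kappa\ge\sqrt{d/k}/2080$.

### C.2. The Constructions

**Grids.** In dimension $\ell$, take an integer $m\ge\sqrt{\ell+1}$. Let $\xi$ be uniform on the centered product grid with $m$ points per axis and spacing $h=\sqrt{12/(m^2-1)}$. Its law is a rule.

Let $\zeta$ be independent of $\xi$ and uniform on $[-h/2,h/2]^\ell$. Then $\xi+\zeta$ is uniform on a cube of side $mh\le4$, and $\mathbb E\|\zeta\|^2=\ell/(m^2-1)\le1$. For a 1-Lipschitz $\phi$, the Poincaré inequality on the cube gives $\operatorname{Var}\phi(\xi+\zeta)\le(4/\pi)^2$. The standard deviation of $\phi(\xi)$ is thus at most $4/\pi+1<3$, and (2.3) gives $\kappa\le3$. Taking $\ell=d$ proves the last claim of the theorem.

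**Blocks.** If $k<2$, use the regular simplex rule. It has $d+1\le n$ points and $\kappa\le\sqrt d\le\sqrt{2d/k}$.

If $k\ge2$, put $\ell=\min(\lfloor k\rfloor,d)$ and $m=\lceil\sqrt{\ell+1}\,\rceil\le k$. Split the coordinates into $b=\lceil d/\ell\rceil$ blocks of size at most $\ell$. To draw a point from $\nu$, choose a block uniformly, fill it with $\sqrt b$ times a random grid point, and set the other coordinates to zero. This is a rule with at most $bm^\ell\le dk^k=n$ points.

For a 1-Lipschitz $\phi$, each block of $\nu[\phi(\xi)\xi]$ is the slope that the grid rule fits to the 1-Lipschitz function $b^{-1/2}\phi(\sqrt b\,\cdot)$ on that block. Each block thus has norm at most 3, and
$$
\kappa\le3\sqrt b\le6\max(1,\sqrt{d/k}).\qquad∎
$$

## References

1. I. Arasaratnam and S. Haykin, *Cubature Kalman filters*, IEEE Trans. Automat. Control, 54 (2009).
2. A. Chang, A. Naor, and K. Ren, *Random zero sets with local growth guarantees*, arXiv:2410.21931.
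3. L. Chang, B. Hu, A. Li, and F. Qin, *Transformed unscented Kalman filter*, IEEE Trans. Automat. Control, 58 (2013).
4. J. de Wiljes, S. Reich, and W. Stannat, *Long-time stability and accuracy of the ensemble Kalman–Bucy filter for fully observed processes and small measurement noise*, SIAM J. Appl. Dyn. Syst., 17 (2018); arXiv:1612.06065.
5. P. Del Moral, A. Kurtzmann, and J. Tugaut, *On the stability and the concentration of extended Kalman–Bucy filters*, Electron. J. Probab., 23 (2018); arXiv:1606.08251.
6. S. J. Julier, *The scaled unscented transformation*, Proc. American Control Conference, 2002.
7. T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä, *On stability of a class of filters for non-linear stochastic systems*, SIAM J. Control Optim., 58 (2020); arXiv:1809.05667.
8. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
9. D. Kelly, K. J. H. Law, and A. M. Stuart, *Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time*, Nonlinearity, 27 (2014).
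10. D. Kelly, A. J. Majda, and X. T. Tong, *Concrete ensemble Kalman filters with rigorous catastrophic filter divergence*, Proc. Natl. Acad. Sci. USA, 112 (2015).
11. R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, *Measured descent: a new embedding method for finite metrics*, Geom. Funct. Anal., 15 (2005).
12. J. Matoušek and Y. Rabinovich, *On dominated $\ell_1$ metrics*, Israel J. Math., 123 (2001).
13. D. Sanz-Alonso and N. Waniorek, *Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems*, arXiv:2412.14318.
14. S. Särkkä, *On unscented Kalman filtering for state estimation of continuous-time nonlinear systems*, IEEE Trans. Automat. Control, 52 (2007).
15. J. Spalding-Jamieson, *Optimal average distortion for non-expansive embeddings of Euclidean metrics into the line*, arXiv:2610.41945 (2026).
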